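# Nash's Theorem, Conversely: Finite Open Games over Commutative Affine Monads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open games form a symmetric monoidal category over any commutative monad. We ask when they also satisfy Nash's existence theorem. We consider finite games over a commutative affine monad on sets, whose win/lose lotteries carry a total preorder compatible with mixing and negation. An equilibrium is a profile that uses only best replies. Once lotteries that no bet distinguishes are identified, we prove that the following are equivalent: (i) every game has an equilibrium; (ii) the monad is the distribution monad of a *real closed semiring*; (iii) every countable part of the monad is covered by ordinary probability over a real closed field; and (iv) the monad satisfies every positive first-order sentence true of real probability. No numbers, topology or cancellation law are assumed. The passage from semirings to fields uses resolution of singularities.

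## 1 Introduction

Compositional game theory [13] assembles large games from small ones. Atkey, Gavranović, Ghani, Kupke, Ledent and Nordvall Forsberg [2] showed that the theory itself can be assembled from an arrow, a bimodule and a grading. In particular, the probability monad of Bayesian open games [4] can be exchanged for any commutative monad. They close by asking which of the resulting categories are useful.

A monoidal structure lets us build games, but does not tell us whether they can be solved. The obvious test is Nash's theorem [18], that every finite game has an equilibrium. The known outcomes of this test look unrelated. Pure strategies fail it. Rational probabilities pass for two players and fail for three [6]. Real probabilities pass. Existence theorems also hold for max-plus weights and possibility measures, by fixed point arguments in non-linear convexities [5, 19, 20, 21].

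We determine which monads pass, under three standing conventions:

- The monad is commutative and affine, and all sets of moves and observations are finite.
- Payoffs are win/lose lotteries, totally preordered compatibly with mixing and negation. Other payoff scales with a negation reduce to this case (Example 25).
- Equilibrium is defined by Nash's support criterion: every move in use is a best reply.

Our main result, Theorem 20, is a converse to Nash's theorem. Up to observational equivalence, a monad passes the test exactly when each countable part of it lies in a homomorphic image of probability over a real closed field. It follows that equilibrium existence is a complete axiom for the positive first-order theory of finite probability. For example, any monad that passes has Bayesian conditioning and stationary equilibria in stochastic games, again up to observational equivalence.

The proof has three phases: (i) games are used to solve equations between lotteries, which produces a semiring of weights with an intermediate value property; (ii) each countable part of such a semiring is covered by the non-negative part of a real closed valuation ring; and (iii) equilibria are pushed down along this covering. The difficulty lies in (ii). The semiring may have nilpotents, absorbing sums and idempotent addition, so there is no field of fractions to pass to. We build the field as a limit of local rings on successive blow-ups.

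The closest work is that of Radul [19, 20, 21], following Briec and Horvath [5]; see also [15]. These papers fix a particular non-additive notion of mixed strategy and prove existence, including for the support-based equilibria of Dow and Werlang [9]. Radul allows compact sets of moves, which we do not. We know of no earlier converse.

Several ideas are borrowed. Encoding polynomial equations in games goes back to Bubelis [6]; see also [8, 25]. Transferring game-theoretic statements to real closed fields is familiar from Bewley and Kohlberg [3]. Extracting arithmetic from commuting averages is the method of Aczél [1] and of the theory of modes [22]. Westerbaan, Westerbaan and van de Wetering [26] characterise real probabilities using countable suprema and a given cancellative sum, neither of which is available here.

## 2 Monads and Likelihoods

The letters $A,B,X,Y$ denote non-empty finite sets. Only the values of a monad $T$ on such sets will matter, so we identify $T$ with its algebraic theory. Elements of $T(A)$ are *lotteries*, and elements of $T(2)$, where $2=\{0,1\}$, are *coins*. We identify $a\in A$ with its image under the unit.

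For $\mu\in T(A)$ and $x:A\to T(B)$, we write $\mu[x]$ or $\mu[a\mapsto x_a]$ for Kleisli extension. For a coin $p$, the lottery $p[x,y]$ runs $x$ on outcome $0$ and $y$ on outcome $1$. The *negation* of $p$ is $\bar p=p[1,0]$. The monad is *commutative* and *affine* when
$$\mu[a\mapsto\nu[b\mapsto x_{ab}]]=\nu[b\mapsto\mu[a\mapsto x_{ab}]],\qquad \mu[a\mapsto x]=x. \tag{1}$$
We write $\mu\otimes\nu$ for the independent product. A lottery is *supported on* $B\subseteq A$ if it lies in the image of $T(B)\to T(A)$.

**Definition 1** (Theory of chance). A *theory of chance* is a commutative affine monad $T$ with a total preorder $\le$ on $T(2)$ such that:

1. $0<1$;
2. if $x_a\le y_a$ for all $a\in A$, then $\mu[x]\le\mu[y]$ for every $\mu\in T(A)$;
3. if $p\le q$, then $\bar q\le\bar p$.

A *morphism* is a family of maps $T(A)\to T'(A)$ that preserves units and Kleisli extension and is monotone on coins.

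We read $p\le q$ as "$q$ is at least as likely to win as $p$", and write $\sim$ for indifference. Since $p=p[0,1]$, every coin lies between $0$ and $1$. Monotonicity is weak, so improving a prize need not strictly improve a lottery.

Games cannot detect a difference between lotteries that agree on all bets. Put $\mu\approx\nu$ if $\mu[e]\sim\nu[e]$ for all $e:A\to 2$.

**Lemma 2.** *The relation $\approx$ is a congruence. The quotient $\overline T$ is a theory of chance whose coins form the totally ordered set $T(2)/{\sim}$.*

*Proof.* For $x:A\to T(2)$, the equations (1) give $\mu[x]=(\bigotimes_a x_a)[e\mapsto\mu[e]]$. By monotonicity, $\mu\approx\nu$ implies $\mu[x]\sim\nu[x]$. Now let $\mu\approx\nu$ and $x_a\approx y_a$ in $T(B)$. For $e:B\to2$ we get
$$\mu[x][e]=\mu[a\mapsto x_a[e]]\sim\nu[a\mapsto x_a[e]]\sim\nu[y][e].$$
On coins, $\approx$ agrees with $\sim$ by condition 3. ∎

We call $T$ *reduced* if $T=\overline T$.

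**Example 3.** An *ordered semiring* is a commutative semiring $S$ with a total order in which $0$ is least, $0<1$, and both operations are monotone. Its distribution monad is
$$D_S(A)=\Big\{s\in S^A:\sum_a s_a=1\Big\}.$$
Order coins by putting $p\le q$ if $p_1\le q_1$ and $q_0\le p_0$. Whenever this order is total, $D_S$ is a reduced theory of chance. For an ordered field $F$ we abbreviate $D_{F_{\ge0}}$ to $D_F$. The semiring $([0,1],\max,\min)$ gives possibility theory. The Boolean semiring gives non-determinism, with three coins $0<\{0,1\}<1$.

## 3 Open Games over a Monad

### 3.1 Decisions and closed games

Let $\mathsf{Op}_T$ be the category of open games that [2, §5] builds from optics in the Kleisli category of $T$ on non-empty finite sets, with Boolean equilibrium predicates. We recall what we need.

Objects are pairs $(X,X')$, with unit $I=(1,1)$. An *optic* $(X,X')\to(Y,Y')$ is represented by Kleisli maps $X\to T(N\times Y)$ and $N\times Y'\to T(X')$, for some set $N$. An *open game* consists of a set of strategies, an optic for each strategy, and a predicate on strategies and contexts. Sequential and parallel composition multiply the strategy sets and conjoin the predicates. Each predicate is evaluated in the context obtained by absorbing the other component's optic. Every optic is a game with one strategy, which is always in equilibrium.

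Because $T$ is affine, a context for games $(X,X')\to(Y,Y')$ is represented by
$$\pi\in T(\Theta\times X),\qquad k:\Theta\times Y\to T(\Phi\times Y').$$
Representatives are identified by sliding optics along the hidden interface $(\Theta,\Phi)$.

**Definition 4** (Decision). The *decision* $\mathsf{Dec}_{X,Y}:(X,1)\to(Y,2)$ has as strategies all maps $\sigma:X\to T(Y)$, each viewed as an optic. In a context $(\pi,k)$, let $k_2(\theta,y)$ be the marginal of $k(\theta,y)$ on $2$. The *score* of the move $y$ at the observation $x$ is the coin
$$w(x,y)=\pi\big[(\theta,x')\mapsto k_2(\theta,y)\text{ if }x'=x,\ \ 0\text{ otherwise}\big].$$
The strategy $\sigma$ is *in equilibrium* if each $\sigma(x)$ is supported on the maximisers of $w(x,-)$.

The score is independent of the representative. Indeed, the backward part of an optic slid along $(\Theta,\Phi)$ is discarded with $\Phi$, and its forward part is run once on either side. For $D_{\mathbb R}$, the score is the probability of observing $x$ and then winning with $y$. So we recover Bayesian Nash equilibrium without having assumed that conditionals exist.

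By monotonicity, no mixed deviation improves on an equilibrium. The support criterion can be stronger than this: under non-determinism, a sure loss can be mixed into a gamble without lowering its value. Example 22 treats the case in which the two notions agree.

**Definition 5** (Nash theory). A *closed game* is a morphism $I\to I$ of $\mathsf{Op}_T$, given as a finite sequential and parallel composite of optics and decisions. Its equilibria are taken in the trivial context. The theory $T$ is *Nash* if every closed game has an equilibrium.

**Example 6.** A *normal-form game* has sets of moves $Y_i$ and payoffs $u_i:\prod_jY_j\to T(2)$. It is the composite of $\bigotimes_i\mathsf{Dec}_{1,Y_i}$ with the optic that returns $\bigotimes_iu_i(y)$. The score of $y_i$ is $(\bigotimes_{j\ne i}\sigma_j)[u_i(y_i,-)]$. We call the game *binary* if every $Y_i$ is $2$.

### 3.2 Transporting equilibria

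**Lemma 7.** *Let $f:T'\to T$ be a morphism and $G$ a closed game over $T'$. Let $fG$ be obtained by applying $f$ to the finitely many lotteries that represent the optics in $G$. Then $f$ sends equilibria of $G$ to equilibria of $fG$. If $f$ is the quotient $T'\to\overline{T'}$, every equilibrium of $fG$ arises in this way.*

*Proof.* Unfold $G$ by induction. A strategy is a tuple with one entry for each decision, and it is an equilibrium when each entry is in equilibrium in its local context. That context is built from the other entries and the given lotteries by Kleisli composition and independent products. Hence $f$ carries scores to scores. Being monotone, it carries maximisers to maximisers, and it preserves the property of being supported on a subset.

For the last claim, lift each $\sigma(x)$ to a lottery supported on the same set of maximisers. The quotient reflects the order on coins, so this is still the set of maximisers. ∎

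**Proposition 8.** *If $F$ is a real closed field, then $D_F$ is Nash.*

*Proof.* Over $\mathbb R$, the scores are polynomials in the strategies. Send a profile to the product, over all decisions and observations, of the simplices spanned by the maximisers. This correspondence has a closed graph and non-empty convex values, so Kakutani's theorem gives an equilibrium. For a game of fixed shape, existence for all choices of lotteries is a first-order sentence about ordered fields. By Tarski's theorem [24], it holds in $F$. ∎

## 4 From Equilibria to Semirings

### 4.1 Closed semirings

The following notion is modelled on the real closed rings of Cherlin and Dickmann [7].

**Definition 9** (Real closed semiring). An ordered semiring $S$ is *bounded* if each element is at most some $1+\dots+1$. A bounded $S$ is *real closed* if, for all $f,g\in S[t]$,
$$f(0)\le g(0)\ \text{ and }\ g(1)\le f(1)\quad\Longrightarrow\quad f(c)=g(c)\ \text{ for some }c\le1. \tag{2}$$
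It is *linearly closed* if (2) holds for polynomials of degree at most one.

**Lemma 10.** *Let $S$ be linearly closed.*

1. *The element $2=1+1$ is a unit. If $x\le y$, then $x=yz$ and $y=x+z'$ for some $z,z'$.*
2. *An element $x$ is a unit if and only if $x\ge2^{-n}$ for some $n$.*
3. *If $x,y$ are units and $x+c=y+c$, then $x=y$.*

*If $S$ is real closed, every element has a $d$-th root for all $d\ge1$.*

*Proof.* For 1, apply (2) to the equations $2t=1$, $yt=x$ and $x+yt=y$. For roots, apply it to $(2^nt)^d=x$, where $x\le2^n$.

For 2, an element $x\ge2^{-n}$ divides the unit $2^{-n}$. Conversely, $xy=1$ and $y\le2^n$ give $x\ge2^{-n}$.

For 3, note that $a+c=b+c$ implies $2a+c=a+b+c=2b+c$. Halving and iterating gives $a+2^{-n}c=b+2^{-n}c$ for all $n$. Now choose $e=2^{-m}\le x,y$, and write $x=a+e$ and $y=b+e$. Then $a+(e+c)=b+(e+c)$, so $a+e'=b+e'$ for $e'=2^{-n}(e+c)$. For large $n$ we have $e'\le e$, say $e=e'+e''$. Adding $e''$ gives $x=y$. ∎

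### 4.2 Games that solve equations

For the rest of this section $T$ is reduced, and $K=T(2)$. A player's move is drawn only once, so independent copies of a coin have to be enforced by other players.

**Lemma 11.** *Suppose all binary games with $2d$ players have equilibria. Let $u,v:2^d\to K$ satisfy $u(0,\dots,0)\le v(0,\dots,0)$ and $v(1,\dots,1)\le u(1,\dots,1)$. Then $p^{\otimes d}[u]=p^{\otimes d}[v]$ for some coin $p$.*

*Proof.* Take players $P_1,\dots,P_d$ and $Q_1,\dots,Q_d$. Write $b\in2^d$ for the moves of the $P_i$. The payoffs are as follows:

- $P_i$ wins exactly when her move equals that of $Q_i$;
- $Q_1$ receives $u(b)$ for move $0$ and $v(b)$ for move $1$;
- for $i>1$, $Q_i$ receives $b_i$ for move $0$ and $b_1$ for move $1$.

Let $(p_i,q_i)_i$ be an equilibrium. If $q_i\in\{0,1\}$, then $p_i=q_i$.

Let $i>1$. If $p_i<p_1$, then $q_i=1$, so $p_i=1$, which is impossible. If $p_i>p_1$, then $q_i=0$, so $p_i=0$, which is also impossible. Thus all the $p_i$ equal one coin $p$.

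If $p^{\otimes d}[u]<p^{\otimes d}[v]$, then $q_1=1$ and $p=1$, contradicting the hypothesis at $(1,\dots,1)$. The opposite inequality forces $p=0$ and contradicts the other hypothesis. ∎

### 4.3 The semiring of a theory

**Proposition 12.** *Suppose all binary two-player games over $T$ have equilibria. Then $T\cong D_S$ for a linearly closed semiring $S$. If binary games with $2d$ players also have equilibria, then $S$ satisfies (2) in degrees up to $d$.*

*Proof.* **Step 1: products and averages.** Put $xy=x[0,y]$. By (1), this is a commutative monoid structure on $K$ with unit $1$ and zero $0$, and $z\cdot\mu[x]=\mu[a\mapsto zx_a]$. It is monotone.

Lemma 11 with $d=1$ has two consequences. Taking $u=(0,1)$ and $v=(1,0)$ gives a *fair coin* $h=\bar h$. For $x\le y$, taking $u=(0,y)$ and $v=(x,x)$ shows that $y$ divides $x$.

Put $x\circ y=h[x,y]$. This operation is monotone, idempotent and commutative, and it satisfies
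$$0\circ x=hx,\qquad (x\circ y)\circ(z\circ w)=(x\circ z)\circ(y\circ w).$$
So the fourfold average $(x_1\circ x_2)\circ(x_3\circ x_4)$ is symmetric in its arguments. The eightfold average is then invariant under permutations within each half, and under permutations of its four pairs. Hence it too is symmetric. We claim that
$$h^2x=h^2y\quad\Longrightarrow\quad hx=hy. \tag{3}$$
Indeed, $hx$ is the average of $(x,x,x,x,0,0,0,0)$, and $h^2x$ is the average of $(x,0,0,0)$. Group one $x$ with three zeros and replace it by $y$. Doing this four times proves (3).

**Step 2: the semiring.** Let $S$ be the colimit of the chain of ordered sets $K\to K\to\cdots$ in which every map multiplies by $h$. Write $2^n|x|$ for the class of $x$ in the $n$-th copy, counting from $0$. Thus $2^n|x|=2^{n+1}|hx|$, and $|x|\le|y|$ exactly when $h^mx\le h^my$ for some $m$. Define
$$2^n|x|+2^n|y|=2^{n+1}|x\circ y|,\qquad 2^n|x|\cdot2^m|y|=2^{n+m}|xy|.$$
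Multiplication distributes over $\circ$, so these operations are well defined and distributive. They are commutative and monotone, with units $|0|$ and $|1|$. Addition is associative because
$$(x\circ y)\circ(0\circ z)=(x\circ0)\circ(y\circ z).$$
We have $|h|+|h|=|1|$, and every element is at most some $2^n$.

If $x,y\le h$, both are multiples of $h$. Repeated use of (3) therefore gives
$$x,y\le h\ \text{ and }\ |x|=|y|\quad\Longrightarrow\quad x=y. \tag{4}$$
In particular, $|0|=|1|$ would give $h=0$, and hence $h=\bar h=1$. So $S$ is a bounded ordered semiring.

**Step 3: lotteries are linear.** By (1), the map $x\mapsto\mu[x]$ from $K^A$ to $K$ commutes with $\circ$ and with multiplication by coins. It therefore induces an $S$-linear map $S^A\to S$. Let $e_a:A\to2$ be the indicator of $a$, and put $\theta(\mu)_a=|\mu[e_a]|$. Linearity says that
$$|\mu[x]|=\sum_a\theta(\mu)_a\,|x_a|. \tag{5}$$
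Taking $x_a=1$ shows that $\theta(\mu)\in D_S(A)$. Taking $x_a=\nu_a[e_b]$ shows that $\theta$ preserves Kleisli extension. It also preserves units. On coins it is the monotone map $p\mapsto(|\bar p|,|p|)$.

**Step 4: intermediate values.** Let $f=\sum_{j\le d}c_jt^j$ and $g$ satisfy the hypotheses of (2). For $b\in2^d$ put $\tilde f(b)=\sum_jc_jb_1\cdots b_j$, and define $\tilde g$ likewise. Choose $n$ and $u,v:2^d\to K$ with $\tilde f=2^n|u|$ and $\tilde g=2^n|v|$. After increasing $n$, the hypotheses of Lemma 11 hold in $K$. That lemma and (5) give a coin $p$ with
$$f(|p|)=2^n\big|p^{\otimes d}[u]\big|=2^n\big|p^{\otimes d}[v]\big|=g(|p|).$$
This proves the claims about (2). The case $f=t$, $g=s$ also shows that every $s\le1$ has the form $|p|$.

**Step 5: $\theta$ is injective.** Let $x\le y$ be coins with $\theta(x)=\theta(y)$. If $y\le h$, apply (4). If $h\le x$, apply it to the negations. If $x\le h\le y$, then $|x|=|h|$ and $|\bar y|=|h|$, so $x=h=y$ by (4).

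For general lotteries, $\theta(\mu)=\theta(\nu)$ now gives $\mu[e]=\nu[e]$ for all $e:A\to2$. As $T$ is reduced, $\mu=\nu$.

**Step 6: $\theta$ is surjective.** Let $a+b=1$. By negation we may assume $b\le a$, so that $b\le\frac12\le a$. Choose $p$ with $|p|=b$. Replacing $p$ by $\min(p,h)$ preserves this equation and makes $|\bar p|\ge\frac12$. Then $|\bar p|$ and $a$ are units with $|\bar p|+b=a+b$. By Lemma 10, $\theta(p)=(a,b)$.

Now let $s\in D_S(\{1,\dots,n\})$ with $n>2$ and $s_1$ largest. Then $r=s_1+\dots+s_{n-1}\ge2^{-n}$ is a unit. By induction there are $\nu$ and $p$ with $\theta(\nu)=(s_i/r)_{i<n}$ and $\theta(p)=(r,s_n)$. Hence $\theta(p[\nu,n])=s$.

Finally, a monotone bijection out of a total order is an order isomorphism. ∎

## 5 From Semirings to Fields

The ring of differences of $S$ can lose most of $S$, and is zero if $1+1=1$. We therefore keep the multiplicative monoid alongside the ring, in the manner of Kato's logarithmic structures [16].

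### 5.1 Monomial structures

**Definition 13** (Monomial structure). Let $V$ be a local ring with maximal ideal $\mathfrak m$ and ordered residue field $k$. Write $V^\times_+$ for its units with positive residue. A *monomial structure* on $V$ is a commutative monoid $M$ with a multiplicative map $\iota:M\to V$, preserving $1$, such that:

1. $\iota$ restricts to a bijection $\iota^{-1}(V^\times)\to V^\times_+$, whose inverse we call $\lambda$;
2. every element of $V$ has the form $\pm\iota(s)$;
3. of any two elements of $M$, one divides the other.

It is *closed* if, in addition, $M$ has all $d$-th roots, $k$ is real closed, and every simple root in $k$ of the reduction of a polynomial over $V$ lifts to a root in $V$.

**Lemma 14.** *Let $S$ be linearly closed.*

1. *If $1+1\ne1$, the map $\iota$ from $M=(S,\cdot)$ to the ring of differences $V$ of $S$ is a monomial structure.*
2. *If $1+1=1$, then $M=\mathbb R_{>0}\times S$ is a monomial structure on $V=\mathbb R$, where $\iota(c,s)$ is $c$ for $s=1$ and $0$ otherwise.*

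*In both cases the structure is closed if $S$ is real closed.*

*Proof.* In case 2, every element of $S$ is at most $1$. So $ss'=1$ only if $s=s'=1$, and $\iota$ is multiplicative. Everything else follows from Lemma 10.

In case 1, Lemma 10 gives conditions 2 and 3, and shows that $\iota$ is injective on units. In particular $V\neq0$.

Let $\mathfrak m$ consist of the elements $\pm\iota(s)$ with $s$ a non-unit. Then $V\mathfrak m\subseteq\mathfrak m$, and every element outside $\mathfrak m$ is a unit. For a non-unit $s$, the element $1+s$ is a unit. Also $1=s+s'$ for some $s'$, which must be a unit, since otherwise $1\le\frac14+\frac14<1$. Thus $1-v$ is a unit for every $v\in\mathfrak m$. It follows that $1\notin\mathfrak m$, that $\mathfrak m$ is the set of non-units, and that $V$ is local.

The image of $S^\times$ in $k$ is closed under sums and products and omits $0$. Together with its negative it covers $k^\times$. So it is the positive cone of an ordering, and condition 1 holds. By Lemma 10(1), the map $S\to k$ is monotone.

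Now let $S$ be real closed. Take $f\in V[t]$ and $a,b\in V$ such that $f(a)$ has negative residue and $f(b)$ has positive residue. Write
$$f(a+(b-a)t)=\iota g_1(t)-\iota g_2(t),\qquad g_1,g_2\in S[t].$$
By monotonicity, $g_1(0)<g_2(0)$ and $g_2(1)<g_1(1)$. So (2) gives a root $a+(b-a)\iota(c)$ of $f$, whose residue lies between those of $a$ and $b$. Hence $k$ has the intermediate value property, and is real closed. A simple root in $k$ is the only root in some interval across which the polynomial changes sign, so it lifts. ∎

### 5.2 Charts

We use Hironaka's principalisation theorem [14] in the following form. It is order reduction for the marked ideal $(\mathcal I,1)$; see [17, Chapter 3].

**Theorem 15** (Hironaka). *Let $W$ be a smooth irreducible variety over $\mathbb Q$, with a simple normal crossing divisor $E$ and a non-zero ideal sheaf $\mathcal I$. There are blow-ups $W_m\to\dots\to W_0=W$ along smooth nowhere dense centres, possibly of codimension one, with the following properties. Put $E_0=E$, and let $E_{j+1}$ be the union of the strict transform of $E_j$ and the exceptional divisor. Then each $E_j$ has simple normal crossings, the centre in $W_j$ has simple normal crossings with $E_j$, and $\mathcal I\mathcal O_{W_m}$ is the ideal of a divisor supported on $E_m$.*

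Fix a monomial structure $(V,M,\iota)$. Note that $V$ is a $\mathbb Q$-algebra.

**Definition 16** (Chart). A *chart* consists of:

- the local ring $R$ of a smooth $\mathbb Q$-variety at a point, not necessarily closed;
- a local homomorphism $\psi:R\to V$;
- a *boundary* $z_1,\dots,z_r$, which is part of a regular system of parameters of $R$;
- *values* $s_1,\dots,s_r\in M$ with $\iota(s_l)=\psi(z_l)$.

A unit $u\in R$ is *positive* if $\psi(u)\in V^\times_+$. Let $P(R)$ be the monoid of elements $uz^\alpha$ with $u$ a positive unit and $\alpha\in\mathbb N^r$. Since $R$ is factorial, this expression is unique. So we can define a monoid homomorphism
$$\varphi:P(R)\to M,\qquad \varphi(uz^\alpha)=\lambda(\psi u)\,s^\alpha,$$
and it satisfies $\iota\varphi=\psi$.

An *extension* of charts is an injective local homomorphism $R\to R'$ that commutes with $\psi$, maps $P(R)$ into $P(R')$, and commutes with $\varphi$.

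The last two conditions hold automatically on positive units, so they only need checking on the boundary.

**Lemma 17.** *Every chart $R$ has extensions $R'$ of the following kinds:*

1. *given $s\in M$, one with $s\in\varphi(P(R'))$;*
2. *given a non-zero ideal $J\subseteq R$, one in which $JR'$ is generated by an element of $P(R')$.*

*If the monomial structure is closed, it also has:*

3. *given $d\ge1$, one in which each $z_l$ is a $d$-th power;*
4. *given a monic $f\in R[t]$ and a simple root $\rho\in k$ of its image in $k[t]$, one in which $f$ has a root with residue $\rho$.*

*Proof.* Each step extends $\psi$ to an $R$-algebra and localises at the prime $\psi^{-1}(\mathfrak m)$. This prime lies over the maximal ideal of $R$.

For 1, use $R[t]$ with $\psi(t)=\iota(s)$. The result is smooth over $R$, so the $z_l$ remain part of a regular system of parameters. If $\iota(s)$ is a unit, then $t$ is a positive unit with $\varphi(t)=s$. Otherwise the new maximal ideal is generated by the old one and $t$, and we add $t$ to the boundary with value $s$.

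For 3, treat one $z_l$ at a time. Choose $s$ with $s^d=s_l$, and use $R[t]/(t^d-z_l)$ with $\psi(t)=\iota(s)$. This is a regular local ring, free over $R$. Replace $z_l$ in the boundary by $t$, with value $s$.

For 4, use $R[t]/(f)$, sending $t$ to a root in $V$ that lifts $\rho$. Since $f'(t)$ becomes a unit, the extension is étale. We keep the same boundary.

For 2, realise $R$ at a point $\xi_0$ of a smooth irreducible variety $W$. Take $W$ small enough that the $z_l$ define a simple normal crossing divisor $E$. Apply Theorem 15 to an ideal sheaf with stalk $J$. We construct points $\xi_j\in W_j$ and successive extensions with rings $R_j=\mathcal O_{W_j,\xi_j}$. The boundary of $R_j$ will consist of equations for the components of $E_j$ through $\xi_j$. The chart $R_m$ then has the required property.

If the centre misses $\xi_j$, nothing changes. Otherwise, by normal crossings, its ideal in $R_j$ is $(y_1,\dots,y_n)$, where the set of all $y_i$ and $z_l$ is part of a regular system of parameters. Some of the $y_i$ may be boundary elements.

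If $y_i=z_l$, put $\sigma_i=s_l$. For each other $y_i$, change its sign if necessary and choose $\sigma_i\in M$ with $\iota(\sigma_i)=\psi(y_i)$. Divisibility in $M$ is total, so after renumbering we have $\sigma_i=\sigma_1\tau_i$ for $i\ge2$. Because the $y_i$ form a regular sequence, the corresponding affine piece of the blow-up has the presentation
$$R_j[y_2/y_1,\dots,y_n/y_1]=R_j[t_2,\dots,t_n]/(y_1t_i-y_i)_{i\ge2}.$$
Hence $\psi(t_i)=\iota(\tau_i)$ extends $\psi$, even if $\psi(y_1)$ is zero or a zero divisor. Localising gives $\xi_{j+1}$ and $R_{j+1}$.

The components of $E_{j+1}$ through $\xi_{j+1}$ have the following equations, to which we assign values:

- $y_1$, with value $\sigma_1$;
- each $z_l$ that is not among the $y_i$, with value $s_l$;
- each non-unit $t_i$ for which $y_i$ was in the boundary, with value $\tau_i$.

If $t_i$ is a unit, then it is positive and $\varphi(t_i)=\lambda\iota(\tau_i)=\tau_i$. So in either case an old boundary element $y_i=y_1t_i$ lies in $P(R_{j+1})$ and has value $\sigma_1\tau_i=\sigma_i$. The remaining old boundary elements visibly keep their values. Thus $R_j\to R_{j+1}$ is an extension. ∎

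### 5.3 The covering field

**Proposition 18.** *Let $\Sigma\subseteq M$ be countable. There are an ordered field $F$, a convex subring $O\subseteq F$, a ring homomorphism $\psi:O\to V$ and a monoid homomorphism $\varphi:O_{>0}\to M$ such that $\iota\varphi=\psi$ and $\Sigma\subseteq\varphi(O_{>0})$. If the monomial structure is closed, $F$ can be taken real closed.*

*Proof.* Start from the chart $\mathbb Q$ with empty boundary. Charts are countable rings, so by dovetailing we can build a chain of extensions that eventually performs each of the following tasks:

- Lemma 17(1) for every $s\in\Sigma$;
- Lemma 17(2) for every non-zero ideal with at most two generators, at every stage;
- in the closed case, every instance of Lemma 17(3) and 17(4), at every stage.

Here each monic polynomial has only finitely many roots $\rho$ to consider. Let $O$ be the union of the rings, $P$ the union of the monoids $P(R)$, and $F$ the fraction field of $O$.

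The ring $O$ is a local domain in which every two-generated ideal is principal. Hence it is a valuation ring. Each non-zero element eventually becomes a unit times a monomial, so it lies in exactly one of $P$ and $-P$.

We check that $P$ is closed under addition. Let $x,y\in P$, and assume $y=xw$ with $w\in O$. Then $w\in P$. So $\psi(w)=\iota\varphi(w)$ has non-negative residue, and $1+w$ is a positive unit. Thus $x+y=x(1+w)\in P$.

Therefore $P$ defines an ordering of $F$ with $O_{>0}=P$. If $x>0$ is not in $O$, then $1-x^{-1}$ is a positive unit, so $x>1$. Hence $O$ contains $[0,1]$ and is convex.

In the closed case, each element of $P$ is a unit times a $d$-th power, so the value group is divisible. The tasks from Lemma 17(4) show that $O$ is henselian. Applied to lifts of minimal polynomials, they also show that its residue field is algebraically closed in $k$, and hence real closed. A henselian valued field with divisible value group and real closed residue field is real closed [10, §4.3]. ∎

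**Proposition 19.** *If $S$ is linearly closed, then $D_S$ is a theory of chance. Each countable set of its lotteries lies in the image of a morphism $D_F\to D_S$, for some ordered field $F$. If $S$ is real closed, $F$ can be taken real closed.*

*Proof.* Let $\Sigma\subseteq S$ be the set of weights in the given lotteries. Apply Proposition 18 to the monomial structure of Lemma 14. In the idempotent case, use $\{1\}\times\Sigma$ and compose with the projection $M\to S$. Setting $\varphi(0)=0$, we obtain a multiplicative map $\varphi:O_{\ge0}\to S$ whose image contains $\Sigma$.

For $w\in O_{>0}$, both $\varphi(1+w)$ and $1+\varphi(w)$ are units of $S$. They are equal. In the idempotent case, the only unit is $1$. In the other case, $\iota$ sends both to $1+\psi(w)$ and is injective on units. So for $0<y\le x$ in $O$,
$$\varphi(x+y)=\varphi(x)\,\varphi(1+y/x)=\varphi(x)+\varphi(y).$$
Thus $\varphi$ is a semiring homomorphism, and is therefore monotone. As $O$ contains $[0,1]$, it induces a map of monads $D_F\to D_S$, monotone on coins.

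Let $(s_a)$ be one of the given lotteries. Choose $x_a$ with $\varphi(x_a)=s_a$, and put $x=\sum_ax_a$. Then $\varphi(x)=1$, so $x\ne0$ and
$$\varphi(x_a/x)=\varphi(x_a/x)\,\varphi(x)=s_a.$$
So the lottery is in the image. In particular, any two coins of $D_S$ are images of comparable coins, and the order of Example 3 is total. ∎

## 6 The Classification

Regard a theory of chance as a first-order structure. It has one sort $T(\{1,\dots,n\})$ for each $n\ge1$, constants for the units, operations for Kleisli extension, and the relation $\le$ on coins. A sentence is *positive* if it is built from equations and weak inequalities using only $\wedge$, $\vee$, $\forall$ and $\exists$. We now combine the preceding sections.

**Theorem 20.** *For a theory of chance $T$, the following are equivalent.*

1. *Every closed game in $\mathsf{Op}_T$ has an equilibrium.*
2. *Every binary normal-form game over $T$ has an equilibrium.*
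3. *$\overline T\cong D_S$ for a real closed semiring $S$.*
4. *Every countable set of lotteries of $\overline T$ lies in the image of a morphism $D_F\to\overline T$, for some real closed field $F$.*
5. *$\overline T$ satisfies every positive sentence that holds in $D_{\mathbb R}$.*

*Moreover, $S\mapsto D_S$ is a bijection between isomorphism classes of real closed semirings and isomorphism classes of reduced Nash theories.*

*Proof.* By Lemma 7, we may assume that $T$ is reduced. Then $1\Rightarrow2$ is Example 6, $2\Rightarrow3$ is Proposition 12, and $3\Rightarrow4$ is Proposition 19. For $4\Rightarrow1$, lift the lotteries of the game to $D_F$, and apply Proposition 8 and Lemma 7.

For $5\Rightarrow2$, fix the number of players and write $w_i(0),w_i(1)$ for the scores. Existence says that for all payoffs there are coins $p_i$ with
$$\bigwedge_i\big(p_i=0\ \vee\ w_i(0)\le w_i(1)\big)\wedge\big(p_i=1\ \vee\ w_i(1)\le w_i(0)\big).$$
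This is a positive sentence, and it holds in $D_{\mathbb R}$.

For $2\Rightarrow5$, take a countable elementary substructure $T_0$ of $T$. Being a reduced theory of chance that satisfies 2 is expressed by first-order sentences, so $T_0$ has this property. By $2\Rightarrow4$, there is a surjective morphism $D_F\to T_0$ with $F$ real closed. By Tarski's theorem, $D_F$ and $D_{\mathbb R}$ satisfy the same sentences. Surjective homomorphisms preserve positive sentences, by induction on formulas. So such a sentence passes from $D_{\mathbb R}$ to $D_F$, then to $T_0$, and then to $T$.

It remains to recover $S$ from $D_S$, which we do for any linearly closed $S$. The fair coin is unique, since negation reverses a total order, and it equals $(\frac12,\frac12)$. The semiring of Proposition 12 maps to $S$ by the monotone homomorphism $2^n|p|\mapsto2^np_1$. This map is onto, by boundedness and Lemma 10(1). If $p_1=q_1$, then $hp$ and $hq$ have the same weight on $1$, and their weights on $0$ are units. So $hp=hq$ by Lemma 10(3), and the map is injective. ∎

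The same argument isolates the strength of the two-player case.

**Theorem 21.** *For a theory of chance $T$, the following are equivalent.*

1. *Every binary two-player game has an equilibrium.*
2. *Every two-player normal-form game has an equilibrium.*
3. *$\overline T\cong D_S$ for a linearly closed semiring $S$.*
4. *Every countable set of lotteries of $\overline T$ lies in the image of a morphism $D_F\to\overline T$, for some ordered field $F$.*

*Proof.* By Lemma 7 and Propositions 12 and 19, it suffices to solve two-player games over an ordered field $F$. Take an equilibrium over the real closure of $F$, and fix its supports. The conditions that the strategies vanish outside these sets, and that all moves in these sets are best replies, are linear equations and weak inequalities with coefficients in $F$. They have a solution in an ordered extension of $F$. By Fourier–Motzkin elimination, they have one in $F$. ∎

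## 7 Variants of Open Games

We now put the classification to work on particular kinds of randomisation.

**Example 22** (The independence axiom). Let $T$ be reduced, and suppose that $p\ne0$ and $x<y$ imply $p[z,x]<p[z,y]$. In a binary game, putting any weight on the worse move then strictly lowers the payoff. So the support criterion agrees there with the absence of profitable deviations. In either sense, *all normal-form games over $T$ have equilibria if and only if $T\cong D_F$ for a real closed field $F$.*

For necessity, Theorem 20 gives $T\cong D_S$. Taking $p=h$ in the axiom shows that addition in $S$ is cancellative. Taking $z=0$ shows that $S$ has no zero divisors. So $S$ is the non-negative cone of an ordered domain. Let $F$ be its fraction field. By Lemma 10(1), $S$ contains $[0,1]_F$, so $D_S=D_F$. After clearing denominators, (2) gives the intermediate value property for $F$. Sufficiency is Proposition 8.

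**Example 23** (Ranks, possibilities and trembles). Let $O$ be a convex subring of an ordered field $F$. A bounded ordered semiring that is a homomorphic image of $O_{\ge0}$ is linearly closed, and is real closed if $F$ is. To see this, lift $f$ and $g$ in (2). If the lifts satisfy the two inequalities, solve the equation in $F$. Otherwise an endpoint is already a solution.

Take the Hahn field $\mathbb R((\varepsilon^\Gamma))$ for a subgroup $\Gamma\subseteq\mathbb R$, with its ring $O$ of finite elements. The valuation maps $O_{\ge0}$ onto the semiring of ranks $(\Gamma_{\ge0}\cup\{\infty\},\min,+)$, ordered in reverse. The resulting theory is Nash exactly when $\Gamma$ is divisible. For Spohn's integer ranks [23], every two-player game has an equilibrium, but some binary four-player game has none, because square roots are missing.

For $\Gamma=\mathbb Q$, we can instead discard all terms of order greater than one. This gives a Nash theory of trembles in which some non-zero probabilities are nilpotent. Finally, $([0,1],\max,*)$ is real closed for every continuous t-norm $*$, by the ordinary intermediate value theorem.

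**Example 24** (Finitely many coins). *A reduced theory with finitely many coins is Nash if and only if it is $D_S$ for a finite chain $(S,\max,\min)$.*

Suppose $D_S$ is Nash and has finitely many coins. Then only finitely many elements of $S$ are at most $1$. So two powers of $\frac12$ coincide, and $1+1=1$. Hence $S$ is finite and addition is $\max$. Squaring is a monotone surjection of a finite chain, so it is the identity. For $x\le y$ we get $x=x^2\le xy\le x$, so multiplication is $\min$. Conversely, such a chain is a retract of $([0,1],\max,\min)$, and so inherits (2).

**Example 25** (Other payoffs). Let $T$ be commutative and affine. Let $U$ be a totally ordered $T$-algebra with monotone operations and an order-reversing involutive automorphism $r\mapsto-r$. For $r>-r$, comparing the values $p[-r,r]$ makes $T$ a theory of chance $T_r$.

All normal-form games with payoffs in $U$ have equilibria if and only if, for each such $r$, the theory $T_r$ is Nash and every element between $-r$ and $r$ has the form $p[-r,r]$. The second condition is necessary by the two-player game of Lemma 11, played for stakes $\pm r$. The first is then Theorem 20. For sufficiency, the payoffs of any non-constant finite game lie in one such interval.

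**Example 26** (Conditioning and repeated play). Let $T$ be reduced and Nash. Every $\mu\in T(X\times Y)$ factors as $\mu_X[x\mapsto x\otimes\kappa(x)]$, where $\mu_X$ is its marginal and $\kappa:X\to T(Y)$. This is because the existence of conditionals is a positive sentence.

Similarly, take a stochastic game with finite state set $Z$, transitions $g(z,y)\in T(Z)$, payoffs $u_i(z,y)\in T(2)$ and a continuation coin $\delta$. There are stationary strategies $\sigma_i:Z\to T(Y_i)$ and values $v_i:Z\to T(2)$ that solve the Bellman conditions. That is, $v_i(z)$ is the maximum over $y_i$ of
$$\Big(\bigotimes_{j\ne i}\sigma_j(z)\Big)\Big[y_{-i}\mapsto\delta\big[u_i(z,y),\ g(z,y)[v_i]\big]\Big],$$
and $\sigma_i(z)$ is supported on the maximisers. Over $\mathbb R$ this follows from Kakutani's theorem applied to the pair $(\sigma,v)$, as in Fink [11]. Written as a disjunction over supports, the statement is positive, so Theorem 20 transfers it to $T$.

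## 8 Conclusions and future work

For finite games over a theory of chance, we have identified the categories of open games in which equilibria always exist. Up to observational equivalence they correspond to real closed semirings. In each of them, every game has an equilibrium that is the image of an ordinary Nash equilibrium over a real closed field.

Our argument uses the monad laws in an essential way, through the equations (1). The framework of [2] also admits commutative arrows that are not Kleisli arrows, and we have not classified these. Nor have we treated preferences that are incomplete or that fail to respect negation.

Without the independence axiom, our converse concerns the support criterion. The conditions of Theorem 20 remain sufficient if one asks only for the absence of profitable deviations, but we do not claim that they remain necessary.

Finally, we do not know whether a single field always covers an uncountable Nash theory. The analogous question for valuation rings is Kaplansky's problem, which has a negative answer [12].
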